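\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}

\title{The price of Nesterov's smoothing inside an expectation\\
for convex stochastic composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic versions of Nesterov's smoothing regularize each sample of a nonsmooth term
$h(x)=E[\max_{u\in U}\{\langle A_\xi x,u\rangle-Q_\xi(u)\}]$ separately, because this keeps the stochastic gradients unbiased. We ask how much is lost, compared with smoothing $h$ itself, if every sample may have its own prox-function. For $x\in\R^n$, $U\subset\R^q$ and $q\le n$, we prove that the worst-case loss in the smoothness constant is, up to absolute constants,
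\[
\min\left\{\sqrt{q\ln(\e n/q)},\ \frac{q}{\ln(\e q)}\right\}.
\]
The lower bound holds for arbitrary convex approximations at bounded distance from the samples. We also give a mini-batch method whose smoothing parameter depends on the sample and on the past steps. For a support vector machine (SVM) model it needs $O(1/\epsilon)$ iterations, with a leading constant governed by the Lipschitz constant of the expected loss.

\medskip\noindent\textbf{Keywords} Convex stochastic programming $\cdot$ Nesterov's smoothing $\cdot$ Prox-function $\cdot$ Lower bound $\cdot$ Mini-batch method
\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{prob}
\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\}.
\end{equation}
Here $X\subset\R^n$ is a compact convex set of diameter at most $D$, the function $f$ is convex and $L_f$-smooth (its gradient is $L_f$-Lipschitz), and
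\begin{equation}\label{h}
h(x)=E[H(x,\xi)],\qquad H(x,\xi)=\max_{u\in U}\{\langle A_\xi x,u\rangle-Q_\xi(u)\}.
\end{equation}
The set $U\subset\R^q$ is compact and convex, $A_\xi$ is a random matrix with $E\|A_\xi\|^2<\infty$, and $Q_\xi$ is continuous and convex with $E[\max_U|Q_\xi|]<\infty$. Throughout, $G$ denotes the Lipschitz constant of $h$ on $\R^n$ in the Euclidean norm.

There are two ways to smooth $h$ with error $\epsilon$. The first is to take the Moreau envelope of the expectation. It is $G^2/(2\epsilon)$-smooth, and this constant cannot be improved for $h(x)=G|x_1|$. However, its gradient requires the solution of a stochastic program. The second is to apply Nesterov's smoothing \cite{Nesterov} inside the expectation:
\begin{equation}\label{homega}
h_\omega(x):=E\Big[\max_{u\in U}\{\langle A_\xi x,u\rangle-Q_\xi(u)-\omega_\xi(u)\}\Big].
\end{equation}
Now a single sample gives an unbiased gradient. We call \eqref{homega} a \emph{sample-wise smoothing}. The prox-functions $\omega_\xi$ may be any nonnegative, bounded, closed convex functions on $U$ that depend measurably on $\xi$. They may be designed with full knowledge of the distribution.

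Our question comes from the mini-batch smoothing method of Wang, Zhang, Wang and Shao \cite{MSNS}. In their SVM application the hinge loss is smoothed sample by sample, while the smoothness constant is computed from the averaged operator $E[A_\xi]$. The two steps are not compatible in general (see Section 5). Still, the combination is what one would like to have: gradients from single samples, and a constant that depends only on the expectation. To what extent can it be achieved by a good choice of prox-functions?

Define the \emph{price} $\Pi(n,q)$ as the infimum of the numbers $P$ with the following property. For every $h$ of the form \eqref{h} and every $\epsilon>0$, there is a sample-wise smoothing such that
\begin{equation}\label{price}
0\le h-h_\omega\le\epsilon\ \text{ on }\R^n,\qquad h_\omega\ \text{ is }\ P\,\frac{G^2}{2\epsilon}\text{-smooth}.
\end{equation}
Our main result, Theorem \ref{main}, states that for all $1\le q\le n$, up to absolute constants,
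\begin{equation}\label{answer}
\Pi(n,q)\asymp\min\left\{\sqrt{q\ln(\e n/q)},\ \frac{q}{\ln(\e q)}\right\}.
\end{equation}
Thus the price is of order $\sqrt q$ when $n$ is proportional to $q$. It grows slowly with $n$, and it stops growing once $\ln n$ is of order $q/\ln^2q$. The largest order, $q/\ln q$, is already reached by maxima of $q$ linear functions, although the entropy prox-function might suggest the answer $\ln q$ in that case.

Ouyang and Gray \cite{OG} analyzed \eqref{homega} with one prox-function for all samples, and their smoothness constant is proportional to $E\|A_\xi\|^2$. Mini-batch methods with $O(1/\epsilon)$ iterations based on such smoothings appear in \cite{JSBG,WZ}. The ratio $E\|A_\xi\|^2/G^2$ is unbounded even for $n=q=1$ and $U=[0,1]$. A bound in terms of $G$ is provided by the randomized smoothing of Duchi, Bartlett and Wainwright \cite{DBW}, whose price is $O(\sqrt n)$. Scaman et al.\ \cite{Scaman} used it for this reason, and observed that Moreau envelopes lead to rates that involve the individual Lipschitz constants. For $q=1$, the bound $\Pi(n,1)=O(1)$ is essentially the little Grothendieck theorem \cite{PisierGT}, and John's ellipsoid extends it to $O(q)$. The formula \eqref{answer} improves on both $\sqrt n$ and $q$. Its lower half shows that no choice of prox-functions beats randomized smoothing in the worst case when $q$ is proportional to $n$. Optimal smoothings of a single sublinear function are described in \cite{SG}. We know of no earlier lower bound that separates sample-wise smoothing, with arbitrary prox-functions, from the Moreau envelope.

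The prox-functions behind \eqref{answer} depend on the law of $A_\xi$, and we obtain them from minimax theorems. We therefore also give an explicit method that adjusts the smoothing of each sample as it runs. For this part we need the following condition on a stochastic gradient $\nabla F(x,\xi)$ of $f$.

\begin{assumption}\label{ass}
For every $x\in X$ we have $E[\nabla F(x,\xi)]=\nabla f(x)$. Moreover, for every measurable map $\xi\mapsto u(\xi)\in U$, the vector $Y=\nabla F(x,\xi)+A_\xi^Tu(\xi)$ satisfies $E\|Y-EY\|^2\le\sigma^2$.
\end{assumption}

Section 2 collects the tools. Section 3 proves \eqref{answer}. Section 4 presents the mini-batch method and its complexity, and Section 5 applies it to the SVM model of \cite{MSNS}.

\section{Preliminaries}

We assume that $G>0$ and that $U$ is not a point, since otherwise $h$ is affine. The letters $c,C,C_0$ denote positive absolute constants, and $g$ denotes a standard Gaussian vector. Put
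\[
s_U(y):=\max_{u\in U}\langle y,u\rangle,\qquad V:=\tfrac12(U-U),\qquad
\rho(y):=\max_{v\in V}\langle y,v\rangle=\tfrac12\big(s_U(y)+s_U(-y)\big).
\]
The function $\rho$ is a seminorm. Since $h(tx)/t\to E[s_U(A_\xi x)]$ as $t\to\infty$, we have
\begin{equation}\label{G}
E[\rho(A_\xi x)]\le G\|x\|\qquad\text{for all }x\in\R^n.
\end{equation}
This is the only property of $G$ used in our upper bounds.

We write $\Delta_v\varphi(y):=\varphi(y+v)+\varphi(y-v)-2\varphi(y)$. A finite convex function $\varphi$ is $L$-smooth if and only if $\frac L2\|\cdot\|^2-\varphi$ is convex, that is, if and only if $\Delta_v\varphi(y)\le L\|v\|^2$ for all $y$ and $v$.

We use three classical results. In the first two, $\mathcal K$ is a nonempty compact convex subset of a Hausdorff topological vector space.
\begin{itemize}
\item \emph{Ky Fan's inequality} \cite{Fan72}. Let $J:\mathcal K\times\mathcal K\to\R$ be continuous in its first argument and concave in its second. Then some $\nu^*\in\mathcal K$ satisfies $\sup_{\nu}J(\nu^*,\nu)\le\sup_\nu J(\nu,\nu)$.
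\item \emph{The minimax theorem} \cite{Fan53}. Let $\mathcal M$ be a convex set, and let $J:\mathcal M\times\mathcal K\to\R$ be convex in its first argument, and continuous and concave in its second. Then $\inf_{\mathcal M}\max_{\mathcal K}J=\max_{\mathcal K}\inf_{\mathcal M}J$.
\item \emph{Sudakov's minoration} \cite{LT}. If $v_0,\dots,v_j$ have pairwise distances at least $d$, then $E\max_i\langle g,v_i\rangle\ge c\,d\sqrt{\ln(j+1)}$.
\end{itemize}

The first two lemmas are directional forms of standard facts about Nesterov's smoothing and Gaussian smoothing.

\begin{lemma}\label{transfer}
Let $\varphi:\R^q\to\R$ be convex, and suppose that its conjugate $\omega$ is finite on $U$. Let $Q$ be continuous and convex on $U$, and put
$\tilde\varphi(y)=\max_{u\in U}\{\langle y,u\rangle-Q(u)-\omega(u)\}$.
If $\Delta_v\varphi\le a$ on $\R^q$, then $\Delta_v\tilde\varphi\le a$ on $\R^q$.
\end{lemma}
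\begin{proof}
Let $u_\pm$ attain $\tilde\varphi(y\pm v)$, and let $\bar u$ be their midpoint. For any $y'$ we have $\omega(u_\pm)\ge\langle y'\pm v,u_\pm\rangle-\varphi(y'\pm v)$. Adding these inequalities gives
\[
\omega(u_+)+\omega(u_-)\ge2\langle y',\bar u\rangle-2\varphi(y')+\langle v,u_+-u_-\rangle-a .
\]
The supremum over $y'$ of the first two terms on the right is $2\omega(\bar u)$. Together with the convexity of $Q$, this yields
\[
\tilde\varphi(y+v)+\tilde\varphi(y-v)\le2\big[\langle y,\bar u\rangle-Q(\bar u)-\omega(\bar u)\big]+a\le2\tilde\varphi(y)+a.\qedhere
\]
\end{proof}

\begin{lemma}\label{gauss}
Let $\phi:\R^q\to\R$ be convex with all subgradients in $U$, let $B\in\R^{q\times n}$, and put $\varphi(y)=E[\phi(y+Bg)]$. If $v=Bt$, then $\Delta_v\varphi\le\sqrt{2/\pi}\,\rho(v)\|t\|$ on $\R^q$.
\end{lemma}
\begin{proof}
We may assume $t\ne0$. Write $g=\gamma t/\|t\|+g'$, where $\gamma$ is standard normal and independent of $g'$. Fix $g'$ and let $\chi(s)=\phi(y+Bg'+sv)$. The slopes of $\chi$ lie in an interval of length $2\rho(v)$, so $\chi''$ is a nonnegative measure of mass at most $2\rho(v)$. The density of $\gamma/\|t\|$ is at most $\|t\|/\sqrt{2\pi}$. Hence $s\mapsto E_\gamma[\chi(s+\gamma/\|t\|)]$ has second derivative at most $\sqrt{2/\pi}\,\rho(v)\|t\|$. It remains to take the second difference at $s=0$ with step $1$ and to average over $g'$.
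\end{proof}

The next lemma is how we exploit \eqref{G}. Inequality \eqref{weak} in its proof is the Nikishin--Pisier factorization through weak $L^2$, and the argument leading to it is Pisier's \cite{Pisier86}.

\begin{lemma}\label{factor}
Let $\zeta$ be independent of $\xi$, let $\|v(\zeta)\|\le1$, and let $0<a\le b$. Suppose that $0\le\ell(\xi,\zeta)\le\sqrt b$ and that $E_\zeta[\ell(\xi,\zeta)^2]\le a$ for every $\xi$. Then
\[
E\big[\rho(A_\xi v(\zeta))\,\ell(\xi,\zeta)\big]\le G\sqrt{\tfrac52\,a\ln(\e b/a)} .
\]
\end{lemma}
\begin{proof}
For a finite family $(x_j)$ and independent random signs $\chi_j$, Jensen's inequality gives $\max_j\rho(A_\xi x_j)\le E_\chi\rho(A_\xi\sum_j\chi_jx_j)$. By \eqref{G}, the least constant $G_0$ such that
\[
E\big[\max_j\rho(A_\xi x_j)\big]\le G_0\Big(\sum_j\|x_j\|^2\Big)^{1/2}\qquad\text{for all finite families}
\]
is therefore at most $G$. We may assume $G_0>0$. Fix $\delta>0$ and choose a family with $\sum_j\|x_j\|^2=1$ for which $Y=\max_j\rho(A_\xi x_j)$ satisfies $EY\ge(1-\delta)G_0$. The measure $\lambda(S):=E[Y1_S]/G_0$ has mass at most one. Append $tv$ to the family, where $\|v\|\le1$ and $t>0$. For every event $S$ we get
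\[
EY-G_0\lambda(S)+tE[\rho(A_\xi v)1_S]\le G_0\sqrt{1+t^2}\le G_0(1+t^2/2).
\]
Optimizing over $t$ gives
\begin{equation}\label{weak}
E[\rho(A_\xi v)1_S]\le G\sqrt{2(\lambda(S)+\delta)} .
\end{equation}

Let $T(s)=E_\zeta\,\lambda\{\xi:\ell(\xi,\zeta)>s\}$. Then $T\le1$ and $\int_0^\infty2sT(s)\,ds\le a$. Write $\ell=\int_0^{\sqrt b}1_{\{\ell>s\}}ds$, apply \eqref{weak} for each $\zeta$ and $s$, and use Jensen's inequality in $\zeta$. This bounds the expectation in the lemma by $\sqrt2\,G\int_0^{\sqrt b}\sqrt{T(s)}\,ds+G\sqrt{2\delta b}$. By the Cauchy--Schwarz inequality,
\[
\int_0^{\sqrt b}\!\sqrt{T(s)}\,ds\le\sqrt a+\Big(\frac a2\int_{\sqrt a}^{\sqrt b}\frac{ds}s\Big)^{1/2}
=\sqrt a\Big(1+\tfrac12\sqrt{\ln(b/a)}\Big)\le\sqrt{\tfrac54\,a\ln(\e b/a)} .
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

For a matrix $M\succ0$ let $R(M):=\max_{v\in V}v^TM^{-1}v$. This is a continuous convex function of $M$. The last lemma compares a $2$-summing norm with a Gaussian average. Such estimates are classical in the local theory of Banach spaces \cite{TJ}, and we include a short proof.

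\begin{lemma}\label{ellipsoid}
For every $q\times q$ matrix $\Sigma\succeq0$,
\[
\inf_{M\succ0}\{R(M)+\tr(M\Sigma)\}\le C\sqrt{q/\ln(\e q)}\;E[\rho(\Sigma^{1/2}g)].
\]
\end{lemma}
\begin{proof}
The left side is monotone in $\Sigma$ and the right side is continuous, so we may assume $\Sigma\succ0$. After replacing $V$ by $\Sigma^{1/2}V$ and $M$ by $\Sigma^{1/2}M\Sigma^{1/2}$, we may assume $\Sigma=I$. Let $w=E[\rho(g)]>0$. Since $V=-V$, every $v\in V$ satisfies $\|v\|\le d_0:=\sqrt{\pi/2}\,w$.

Put $j=\lceil\sqrt q\rceil$ and $d=C_0w/\sqrt{\ln(j+1)}$. If $C_0$ is large enough, Sudakov's minoration shows that a maximal $d$-separated subset of $V$ has at most $j$ points. Let $P$ be the orthogonal projection onto their span. Then $\|(I-P)v\|\le d$ on $V$. For $M=t(d_0^2P+d^2(I-P))$ we obtain $R(M)\le2/t$ and $\tr M\le t(jd_0^2+qd^2)$. The best $t>0$ gives the bound $2\sqrt{2(jd_0^2+qd^2)}\le Cw\sqrt{q/\ln(\e q)}$.
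\end{proof}

\section{The price of sample-wise smoothing}

\subsection{Upper bounds}

The first construction perturbs all samples by the same Gaussian vector, whose covariance is chosen by a fixed point argument. Turning a perturbation into a prox-function by conjugation is a known device in online learning \cite{ALST}.

\begin{proposition}\label{up1}
If $q\le n$, then $\Pi(n,q)\le4\sqrt{q\ln(\e n/q)}$.
\end{proposition}
\begin{proof}
For $W\succ0$, let $P_\xi(W)$ be the orthogonal projection onto the row space of $A_\xi W^{1/2}$, and put
\[
\ell_\xi(v,W)=\|P_\xi(W)W^{-1/2}v\| .
\]
This is continuous in $W$, because the rank of $A_\xi W^{1/2}$ does not depend on $W$. Let $\mathcal K$ be the set of probability measures on the unit sphere of $\R^n$, with the weak topology. For $\nu,\nu'\in\mathcal K$ define
\[
W_\nu=\frac1nI+\int vv^Td\nu(v),\qquad
J(\nu,\nu')=E\int\rho(A_\xi v)\,\ell_\xi(v,W_\nu)\,d\nu'(v).
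\]
We have $\ell_\xi(v,W_\nu)\le\sqrt n$ on the sphere, so $J$ is continuous in $\nu$ by dominated convergence. It is affine in $\nu'$. Since $\int vv^Td\nu\preceq W_\nu$,
\[
\int\ell_\xi(v,W_\nu)^2\,d\nu(v)\le\tr P_\xi(W_\nu)\le q .
\]
Lemma \ref{factor} now gives $J(\nu,\nu)\le G\sqrt{\frac52q\ln(\e n/q)}$ for every $\nu$. We apply Ky Fan's inequality and take point masses as the second argument. This provides $W=W_{\nu^*}$ with $\tr W=2$ and
\begin{equation}\label{goodW}
E[\rho(A_\xi v)\,\ell_\xi(v,W)]\le G\sqrt{\tfrac52q\ln(\e n/q)}\;\|v\|^2\qquad\text{for all }v\in\R^n.
\end{equation}

Let $\eta=\epsilon/(\sqrt2G)$ and $B_\xi=\eta A_\xi W^{1/2}$. Define
\[
\Omega_\xi=E_g[s_U(B_\xi g)]=E_g[\rho(B_\xi g)],\qquad
\varphi_\xi(y)=E_g[s_U(y+B_\xi g)]-\Omega_\xi .
\]
Jensen's inequality and subadditivity give $s_U-\Omega_\xi\le\varphi_\xi\le s_U$. Hence the conjugate $\omega_\xi$ of $\varphi_\xi$ satisfies $0\le\omega_\xi\le\Omega_\xi$ on $U$. By \eqref{G},
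\[
0\le h-h_\omega\le E[\Omega_\xi]\le\eta G\sqrt{\tr W}=\epsilon .
\]
Finally, $A_\xi v=B_\xi t$ for $t=\eta^{-1}P_\xi(W)W^{-1/2}v$. Lemmas \ref{gauss} and \ref{transfer}, followed by \eqref{goodW}, show that
\[
\Delta_vh_\omega\le\frac{\sqrt{2/\pi}}{\eta}\,E[\rho(A_\xi v)\ell_\xi(v,W)]
\le\sqrt{\frac{10}\pi}\,\frac{G^2}{\epsilon}\sqrt{q\ln(\e n/q)}\;\|v\|^2 .
\]
The claim follows because $\sqrt{10/\pi}<2$.
\end{proof}

The second construction uses quadratic prox-functions, and its bound does not involve $n$.

\begin{proposition}\label{up2}
For all $n$ and $q$, $\Pi(n,q)\le Cq/\ln(\e q)$.
\end{proposition}
\begin{proof}
Let $\mathcal M$ be the convex set of measurable maps $\xi\mapsto M_\xi\succ0$ with finitely many values, let $\mathcal K=\{W\succeq0:\tr W=1\}$, and put
\[
J(M,W)=E\big[R(M_\xi)+\tr(M_\xi A_\xi WA_\xi^T)\big].
\]
For fixed $W$, the infimum over $\mathcal M$ can be taken inside the expectation. To see this, fix a dense sequence of positive definite matrices, let $M_\xi$ be the best of its first $i$ terms, and let $i\to\infty$ using dominated convergence. Lemma \ref{ellipsoid} and \eqref{G} then give
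\[
\inf_{M\in\mathcal M}J(M,W)\le\kappa\,E[\rho(A_\xi W^{1/2}g)]\le\kappa G,\qquad\kappa:=C\sqrt{q/\ln(\e q)} .
\]
By the minimax theorem there is $M\in\mathcal M$ for which $a=E[R(M_\xi)]>0$ and $b=\|E[A_\xi^TM_\xi A_\xi]\|$ satisfy $a+b\le2\kappa G$. In particular $ab\le\kappa^2G^2$. Multiplying $M$ by a scalar does not change $ab$, so we can arrange that $a=\epsilon/2$.

Fix $u_0\in U$ and let $\omega_\xi(u)=\frac12(u-u_0)^TM_\xi^{-1}(u-u_0)$. Since $U-u_0\subset2V$, we have $0\le h-h_\omega\le2a=\epsilon$. Moreover, $\omega_\xi$ is the conjugate of $\langle y,u_0\rangle+\frac12y^TM_\xi y$. Lemma \ref{transfer} yields
\[
\Delta_vh_\omega\le b\|v\|^2\le\frac{2\kappa^2G^2}{\epsilon}\|v\|^2 .\qedhere
\]
\end{proof}

\subsection{Lower bound}

Each sample of the hard instance is a maximum of many $\ell_1$-norms. Additional variables allow us to select which norm is active. For each coordinate direction, a single selection activates, in all samples at once, the norm that depends on that coordinate. A sample-wise smoothing must then pay for the \emph{sum} of the norms, whereas $G$ measures only their \emph{maximum}.

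Fix integers $K,r\ge1$ and put $p=4^Kr^2$. There are $r$ \emph{blocks} at each \emph{level} $l=1,\dots,K$, and each block has $r$ rows. Independently for each $j\in\{1,\dots,p\}$, we assign $j$ to at most one row. Each particular row of level $l$ is chosen with probability $4^{-l}r^{-2}$. These probabilities add up to less than $1/3$, and with the remaining probability $j$ is unassigned. We also draw independent random signs $\chi_j$. The assignments and signs form $\xi$, which takes finitely many values.

For a block $b$ of level $l$, let $T_b\in\R^{r\times p}$ have the entry $\chi_j2^l$ in position $(i,j)$ if $j$ is assigned to row $i$ of $b$, and zeros elsewhere. Let $J_b$ be the set of indices assigned to $b$. The sets $J_b$ are disjoint, and $\Pr(j\in J_b)=4^{-l}/r$. With $\delta=(p+1)^{-1/2}$, define
\begin{equation}\label{hard}
H(x,z,w,\xi)=\max_b\Big\{\|T_bx\|_1+\delta\Big(w_b+\sum_{j\in J_b}z_j\Big)\Big\},
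\qquad (x,z,w)\in\R^p\times\R^p\times\R^{Kr}.
\end{equation}
This is the sublinear function $(y_b,t_b)_b\mapsto\max_b\{\|y_b\|_1+t_b\}$ composed with a random linear map. So it has the form \eqref{h} with $Q_\xi=0$ and dimensions
\begin{equation}\label{dims}
n_0=2p+Kr\le3\cdot4^Kr^2,\qquad q_0=Kr(r+1)\le2Kr^2 .
\end{equation}

\begin{lemma}\label{lip}
For the instance \eqref{hard} we have $G\le7\theta$, where $\theta=\sqrt{1+(\ln K)/r}$.
\end{lemma}
\begin{proof}
Let $\|x\|=1$ and $\lambda=r\theta\ge1$. At level $l$, call the index $j$ \emph{large} if $2^l|x_j|>1$, \emph{medium} if $1/\lambda<2^l|x_j|\le1$, and \emph{small} otherwise. We split $T_bx$ into three parts accordingly, and bound the expected maximum over $b$ of the $\ell_1$-norm of each part.

\emph{Large indices.} We bound the maximum over the blocks by the sum. Its expectation is at most
\[
\sum_j|x_j|\sum_{l:\,2^l|x_j|>1}2^{-l}\le2\sum_jx_j^2=2 .
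\]

\emph{Medium indices.} For a block $b$ of level $l$, the norm of this part is at most
$Y_b=\sum_{j\text{ medium}}2^l|x_j|1_{\{j\in J_b\}}$. Let $v_l\le1$ be the sum of $x_j^2$ over the indices that are medium at level $l$. For these indices $2^{-l}<\lambda|x_j|$, so $EY_b\le\lambda v_l/r\le\theta$. The terms of $Y_b$ are independent, and its variance is at most $v_l/r$. Therefore
\[
E(Y_b-EY_b)^4\le\frac{3v_l^2}{r^2}+\frac1r\sum_{j:\,2^l|x_j|\le1}4^lx_j^4 .
\]
An index is medium at no more than $\lceil\log_2\lambda\rceil\le\lambda$ levels, so $\sum_lv_l^2\le\lambda$. Also $\sum_{l:\,2^l|x_j|\le1}4^lx_j^2\le4/3$ for each $j$. Summing over the $r$ blocks of every level gives $\sum_bE(Y_b-EY_b)^4\le3\theta+4/3$. Hence
\[
E\max_bY_b\le\theta+(3\theta+4/3)^{1/4}\le2.5\,\theta .
\]

\emph{Small indices.} The norm of this part is $\max_{u\in\{-1,1\}^r}Z_{b,u}$, where $Z_{b,u}$ is its inner product with $u$. The variable $Z_{b,u}$ is a sum of independent symmetric terms. The $j$-th term has absolute value $2^l|x_j|\le1/\lambda$ with probability $4^{-l}/r$, and is zero otherwise. Since $\cosh t-1\le t^2$ for $|t|\le1$, we get $E\exp(\lambda Z_{b,u})\le\exp(\lambda^2/r)$. There are $Kr2^r$ pairs $(b,u)$, and $\ln(r2^r)\le1.1\,r$. Hence
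\[
E\max_{b,u}Z_{b,u}\le\frac\lambda r+\frac{\ln(Kr2^r)}\lambda\le2.1\,\theta .
\]

Altogether $E\max_b\|T_bx\|_1\le6.6\,\theta\|x\|$ for every $x$. By the choice of $\delta$, it follows that $h(x,z,w)\le6.6\,\theta\|x\|+\|(z,w)\|\le7\theta\|(x,z,w)\|$. As $h$ is sublinear, $G\le7\theta$.
\end{proof}

\begin{proposition}\label{low}
Consider the instance \eqref{hard}. Let $\Phi_\xi$ be any convex functions on $\R^{n_0}$ such that $\Phi_\xi-H(\cdot,\xi)$ is bounded for each $\xi$. If $\Phi=E[\Phi_\xi]$ is $L$-smooth and $0\le h-\Phi\le\epsilon$, then
\[
L\ge\frac{Kr}{8\epsilon},\qquad\text{and consequently}\qquad
\frac{2\epsilon L}{G^2}\ge\frac{Kr^2}{196\,(r+\ln K)} .
\]
\end{proposition}
\begin{proof}
We use two elementary facts. A convex function that is bounded on a line is constant there, and a convex function that is bounded on a ray has a limit along it. Let $e_j$ and $e_b$ denote coordinate vectors.

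Fix $\xi$, $b$ and $x$. For all large $\tau$ we have $H(x,0,\tau e_b,\xi)=\|T_bx\|_1+\delta\tau$. Hence the limit
\[
\phi_{\xi,b}(x):=\lim_{\tau\to\infty}\big[\Phi_\xi(x,0,\tau e_b)-\delta\tau\big]
\]
exists. The function $\phi_{\xi,b}$ is convex and lies at bounded distance from $\|T_b\cdot\|_1$. Therefore it does not depend on the coordinates $x_j$ with $j\notin J_b$. Put $\Theta(x)=\sum_bE[\phi_{\xi,b}(x)]$. Since $\xi$ takes finitely many values, we can pass to the limit in $0\le h-\Phi\le\epsilon$ and sum over the $Kr$ blocks:
\begin{equation}\label{close}
0\le\sum_bE\|T_bx\|_1-\Theta(x)\le Kr\epsilon .
\end{equation}

Next we bound the second differences of $\Theta$ along the coordinate axes. If $j\in J_b$, then $H(\cdot,\xi)$ is constant along the direction $(0,e_j,-e_b)$, and so is $\Phi_\xi$. Thus $\Phi_\xi(x,\tau e_j,0)=\Phi_\xi(x,0,\tau e_b)$, and
\[
\lim_{\tau\to\infty}\Delta_{(te_j,0,0)}\Phi_\xi(x,\tau e_j,0)=\Delta_{te_j}\phi_{\xi,b}(x)=\sum_{b'}\Delta_{te_j}\phi_{\xi,b'}(x).
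\]
If $j$ is unassigned, then neither $\Phi_\xi$ nor any $\phi_{\xi,b'}$ depends on $x_j$, so the first and the last expression are both zero. Taking expectations and using the smoothness of $\Phi$, we obtain
\[
\Delta_{te_j}\Theta(x)\le Lt^2\qquad\text{for all }x,\ j\text{ and }t .
\]
Let $s$ be uniform on $\{-1,1\}^p$ and let $t>0$. Moving from $0$ to $ts$ one coordinate at a time gives
\begin{equation}\label{walk}
E_s[\Theta(ts)]-\Theta(0)\le pLt^2/2 .
\end{equation}

For fixed $s$, each coordinate $Y$ of $T_bs$ is a sum of $p$ independent symmetric terms. It satisfies $EY^2=p/r^2=4^K$ and $EY^4\le3(EY^2)^2+4^lEY^2\le4(EY^2)^2$. By H\"older's inequality, $E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}\ge\sqrt p/(2r)$. So $E\|T_bs\|_1\ge\sqrt p/2$. Combining this with \eqref{close} and \eqref{walk} gives
\[
Kr\,(t\sqrt p/2-\epsilon)\le pLt^2/2 .
\]
The choice $t=4\epsilon/\sqrt p$ proves the first claim. The second follows from Lemma \ref{lip}.
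\end{proof}

We can now determine the price.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all $1\le q\le n$,
\[
c\,\min\left\{\sqrt{q\ln(\e n/q)},\frac q{\ln(\e q)}\right\}\le\Pi(n,q)\le
C\,\min\left\{\sqrt{q\ln(\e n/q)},\frac q{\ln(\e q)}\right\}.
\]
\end{theorem}
\begin{proof}
The upper bound is given by Propositions \ref{up1} and \ref{up2}. For the lower bound, note that $\Pi$ is nondecreasing in $n$ and $q$, since an instance can be padded with zeros. If $h(x)=|x_1|$, then an $L$-smooth approximation with error $\epsilon$ as in \eqref{price} satisfies $2t-2\epsilon\le Lt^2$ for all $t>0$. Taking $t=2\epsilon$ shows that $\Pi\ge1$, which settles the case $q<12$.

Let $q\ge12$ and $a=\ln(\e n/q)\ge1$. Choose
\[
K=\Big\lceil\tfrac12\min\{a,q/12\}\Big\rceil,\qquad r=\Big\lfloor\sqrt{q/(12K)}\Big\rfloor .
\]
Then $K\le q/12$, so $r\ge1$ and $q/48\le Kr^2\le q/12$. By \eqref{dims}, $q_0\le q$ and $n_0\le4^{K-1}q/K$. If $K=1$, then $n_0\le q\le n$. If $K\ge2$, then $a>2K-2$, and $n_0\le2^{2K-3}q\le\e^{a-1}q=n$. Finally, $r\le\sqrt{q/a}+\sqrt2$ and $\ln K\le\ln q$. Every sample-wise smoothing is covered by Proposition \ref{low}, because each $\omega_\xi$ is bounded. Therefore
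\[
\Pi(n,q)\ge\frac{q}{48\cdot196\,\big(\sqrt{q/a}+2\ln(\e q)\big)}\ge c\min\Big\{\sqrt{qa},\frac q{\ln(\e q)}\Big\}.\qedhere
\]
\end{proof}

\begin{remark}\label{simplex}
For $r=1$, each sample in \eqref{hard} is a maximum of $2K$ linear functions, and the price is at least $K/(196\ln(\e K))$. So the order $q/\ln(\e q)$ is attained with $U$ a simplex. For $q\ge n$ we have $\Pi(n,q)\asymp\sqrt n$, because the proof of Proposition \ref{up1} uses $q$ only as a bound on the rank of $A_\xi$.
\end{remark}

\begin{remark}
The lower bound persists as $\epsilon\to0$ if \eqref{price} is required only on the unit ball. Indeed, replace each smoothed sample $\Phi_\xi$ by $\epsilon^{-1}\Phi_\xi(\epsilon\,\cdot)$. By homogeneity, this convex function lies between $H(\cdot,\xi)-1/\Pr(\xi)$ and $H(\cdot,\xi)$ on the ball of radius $1/\epsilon$. Any sequence $\epsilon\to0$ thus has a subsequence along which these functions converge locally uniformly. Proposition \ref{low}, applied to the limits, gives $\liminf\epsilon L\ge Kr/8$.
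\end{remark}

\begin{remark}\label{rs}
Lemma \ref{gauss} and \eqref{goodW} also apply to the plain convolution $x\mapsto E_g[h(x+\eta W^{1/2}g)]$, whose stochastic gradients require only subgradients of the samples. Once $W$ is known, the accelerated method of \cite{Lan} with sufficiently large mini-batches solves \eqref{prob} under Assumption \ref{ass} in
\[
O\Big(D\sqrt{L_f/\epsilon}+\big(q\ln(\e n/q)\big)^{1/4}\,GD/\epsilon\Big)
\]
iterations. The corresponding factor in \cite{DBW,Scaman} is $n^{1/4}$. We make no claim about the cost of finding $W$.
\end{remark}

\section{Mini-batch method with sample-dependent smoothing}

An algorithm needs smoothness only along the steps that it actually takes. This suggests smoothing each sample in proportion to how far $A_\xi x$ has moved so far. The method below combines the accelerated scheme of \cite{Lan}, a varying smoothing parameter as in \cite{OG,TFC}, and an AdaGrad-type rule \cite{DHS,OP} applied to each sample. Lemma \ref{factor} is what turns the resulting estimate into one in terms of $G$.

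Let $\|\cdot\|_V$ be the norm on the span of $V$ whose unit ball is $V$. Fix a continuous prox-function $\omega$ that is $1$-strongly convex for $\|\cdot\|_V$ and satisfies $0\le\omega\le\Omega$ on $U$. The set $U$ has diameter $2$ in this norm, so $\Omega\ge1/2$. One can take $\Omega=1/2$ for an interval or a ball, and $\Omega=\ln q$ for the simplex. For $\mu\ge0$ let
\[
H_\mu(x,\xi)=\max_{u\in U}\{\langle A_\xi x,u\rangle-Q_\xi(u)-\mu\omega(u)\},
\]
and let $u_\mu(x,\xi)$ be a measurable choice of maximizer.

\begin{lemma}\label{square}
Let $\Gamma=G\sqrt{5\ln(2\e N)}$, or $\Gamma=G\sqrt{\pi/2}$ if $q=1$. For all $v_1,\dots,v_N\in\R^n$,
\[
E\Big(\sum_j\rho(A_\xi v_j)^2\Big)^{1/2}\le\Gamma\Big(\sum_j\|v_j\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Assume $\sum_j\|v_j\|^2=1$, and let $S(\xi)$ be the square root on the left. If $q=1$, then $S(\xi)=\sqrt{\pi/2}\,E_g[\rho(A_\xi\sum_jg_jv_j)]$, and \eqref{G} applies. In general $S(\xi)=\sum_j\alpha_j(\xi)\rho(A_\xi v_j)$ with $\alpha_j\ge0$ and $\sum_j\alpha_j^2\le1$. Let $\zeta=j$ with probability $p_j=(\|v_j\|^2+1/N)/2$, and put $v(j)=v_j/\sqrt{2p_j}$ and $\ell(\xi,j)=\alpha_j(\xi)/\sqrt{p_j}$. Then $S(\xi)=\sqrt2\,E_\zeta[\rho(A_\xi v(\zeta))\ell(\xi,\zeta)]$. Now apply Lemma \ref{factor} with $a=1$ and $b=2N$.
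\end{proof}

\medskip\noindent\textbf{Algorithm 1}\quad
Choose $y_0=z_0\in X$, the number of iterations $N$, the batch size $m$ and $\beta>0$. Write
\[
B_k=\frac{k(k+1)}2,\quad d_k=z_k-z_{k-1},\quad
S_k(\xi)=\Big(\sum_{j=1}^kj^2\rho(A_\xi d_j)^2\Big)^{1/2},\quad
\mu_k(\xi)=\frac{S_{k-1}(\xi)}{B_k\sqrt\Omega}.
\]
For $k=1,\dots,N$:
\begin{enumerate}
\item Set $x_k=(B_{k-1}y_{k-1}+kz_{k-1})/B_k$.
\item Let $g_k$ be the average of $\nabla F(x_k,\xi)+A_\xi^Tu_{\mu_k(\xi)}(x_k,\xi)$ over $m$ new independent samples $\xi$.
\item Let $z_k$ be the projection of $z_{k-1}-kg_k/\beta$ onto $X$.
\item Set $y_k=(B_{k-1}y_{k-1}+kz_k)/B_k$.
\end{enumerate}
\textbf{Output:} $y_N$.

\begin{theorem}\label{alg}
Suppose that Assumption \ref{ass} holds. Let $\Gamma$ be as in Lemma \ref{square}, and take $\beta=2L_f+T/D$ with $T=5\sqrt\Omega\,\Gamma N+\sigma N^{3/2}/\sqrt m$. Then
\begin{equation}\label{rate}
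E[\psi(y_N)]-\psi^*\le\frac{2L_fD^2}{N^2}+\frac{10\sqrt\Omega\,\Gamma D}N+\frac{2\sigma D}{\sqrt{mN}} .
\end{equation}
\end{theorem}
\begin{proof}
Let $x^*$ solve \eqref{prob}. Fix the trajectory and one value of $\xi$, which we drop from the notation, and set $\mu_0=0$. Put $u_k=u_{\mu_k}(x_k)$, $l_k(x)=\langle Ax,u_k\rangle-Q(u_k)$ and $b_k=k\rho(Ad_k)$. Note that $y_k-x_k=kd_k/B_k$. By the optimality of $u_k$ and the strong convexity of $\omega$,
\[
B_kH_{\mu_k}(y_k)\le B_kl_k(y_k)-B_k\mu_k\omega(u_k)+\max_{0\le t\le2}\Big\{b_kt-\frac{S_{k-1}}{2\sqrt\Omega}t^2\Big\},
\]
where $t$ stands for $\|u-u_k\|_V$. The maximum is zero if $b_k=0$. Otherwise it is at most
\[
\min\Big\{\frac{\sqrt\Omega\,b_k^2}{2S_{k-1}},\frac{2b_k^2}{b_k}\Big\}\le\frac{(\sqrt\Omega+2)b_k^2}{2S_{k-1}+b_k}\le(\sqrt\Omega+2)(S_k-S_{k-1}).
\]
We also have $B_kl_k(y_k)=B_{k-1}l_k(y_{k-1})+kl_k(x^*)+k\langle A^Tu_k,z_k-x^*\rangle$ and $B_k\mu_k\ge B_{k-1}\mu_{k-1}$. Therefore
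\[
B_kH_{\mu_k}(y_k)\le B_{k-1}H_{\mu_{k-1}}(y_{k-1})+kH(x^*)+k\langle A^Tu_k,z_k-x^*\rangle+(\sqrt\Omega+2)(S_k-S_{k-1}).
\]
The smoothness and convexity of $f$, together with $k^2\le2B_k$, give
\[
B_kf(y_k)\le B_{k-1}f(y_{k-1})+kf(x^*)+k\langle\nabla f(x_k),z_k-x^*\rangle+L_f\|d_k\|^2 .
\]
We add the last two inequalities and sum over $k$. Then we use $B_NH(y_N)\le B_NH_{\mu_N}(y_N)+\sqrt\Omega S_N$ and $2\sqrt\Omega+2\le5\sqrt\Omega$. Finally we integrate over $\xi$, with the trajectory still fixed, and apply Lemma \ref{square} to the vectors $jd_j$. With $\bar g_k=\nabla f(x_k)+E_\xi[A_\xi^Tu_k]$ and $s^2=\sum_k\|d_k\|^2$, the result is
\[
B_N(\psi(y_N)-\psi^*)\le\sum_kk\langle\bar g_k,z_k-x^*\rangle+L_fs^2+5\sqrt\Omega\,\Gamma Ns .
\]

The projection step gives $k\langle g_k,z_k-x^*\rangle\le\frac\beta2(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2-\|d_k\|^2)$. Let $\delta_k=g_k-\bar g_k$ and $Z^2=\sum_kk^2\|\delta_k\|^2$. Conditionally on the earlier batches, $\delta_k$ has mean zero and second moment at most $\sigma^2/m$. Thus $E\langle\delta_k,z_{k-1}-x^*\rangle=0$ and $EZ^2\le N^3\sigma^2/m$. Since $|\sum_kk\langle\delta_k,d_k\rangle|\le Zs$, we conclude that
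\begin{align*}
B_NE[\psi(y_N)-\psi^*]
&\le\frac{\beta D^2}2+E\Big[(5\sqrt\Omega\,\Gamma N+Z)s-\frac{T}{2D}s^2\Big]\\
&\le\frac{\beta D^2}2+\frac D{2T}E\big[(5\sqrt\Omega\,\Gamma N+Z)^2\big]\le L_fD^2+TD .
\end{align*}
Dividing by $B_N\ge N^2/2$ gives \eqref{rate}.
\end{proof}

\begin{remark}
For maxima of $q$ affine functions, \eqref{rate} is the bound that a price of $O(\ln q\,\ln(2N))$ would give. By Remark \ref{simplex}, every fixed sample-wise smoothing may have a price of order $q/\ln q$ on this class. So Theorem \ref{main} limits smoothing functions, and is not a lower bound for algorithms. The gain has an arithmetic cost: computing $\mu_k(\xi)$ for a new sample takes $k-1$ products with $A_\xi$.
\end{remark}

\section{Application in support vector machine}

In the SVM model of \cite{MSNS}, $X$ is a ball, $f$ is a convex quadratic, and
\[
h(x)=E\big[\max\{0,1-y_\xi\langle z_\xi,x\rangle\}\big],
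\]
with feature vector $z_\xi$ and label $y_\xi\in\{-1,1\}$. This is \eqref{h} with $U=[0,1]$, $A_\xi=-y_\xi z_\xi^T$ and $Q_\xi(u)=-u$.

The number $\|E[A_\xi]\|^2/\mu$ used in \cite[Section 4]{MSNS} is not, in general, a smoothness constant of the smoothed loss. For example, let $n=1$ and let $y_\xi z_\xi=\pm1$ with equal probabilities. Then $E[A_\xi]=0$, but $h(x)=\max\{1,(1+|x|)/2\}$ is not within bounded distance of any affine function. Our results allow one to use instead
\[
\Lambda:=\max_{\|x\|=1}E|\langle z_\xi,x\rangle|,\qquad
\|E[A_\xi]\|\le\Lambda\le\|E[z_\xi z_\xi^T]\|^{1/2}\le\big(E\|z_\xi\|^2\big)^{1/2}.
\]
Here $\rho(t)=|t|/2$, so $\Lambda\le2G$, and \eqref{G} holds with $\Lambda/2$ in place of $G$.

Take $\omega(u)=2(u-\frac12)^2$ and $\Omega=\frac12$. Algorithm 1 then needs only the matrix $W_k=\sum_{j\le k}j^2d_jd_j^T$, because
\[
\mu_k(\xi)=\frac{\sqrt{z_\xi^TW_{k-1}z_\xi}}{\sqrt2\,B_k},\qquad
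u_\mu(x,\xi)=\min\Big\{1,\max\Big\{0,\frac12+\frac{1-y_\xi\langle z_\xi,x\rangle}{4\mu}\Big\}\Big\}\quad(\mu>0).
\]
For $\mu=0$ one uses a subgradient of the hinge loss. With $\Gamma=\sqrt{\pi/2}\,\Lambda/2$, Theorem \ref{alg} gives
\[
E[\psi(y_N)]-\psi^*\le\frac{2L_fD^2}{N^2}+\frac{5\Lambda D}N+\frac{2\sigma D}{\sqrt{mN}} .
\]
Hence an $\epsilon$-approximate solution is found in $N=O(1+D\sqrt{L_f/\epsilon}+\Lambda D/\epsilon)$ iterations, using $O(N+\sigma^2D^2/\epsilon^2)$ samples in total.

If the features are nonnegative, then $|\langle z_\xi,x\rangle|\le\langle z_\xi,|x|\rangle$, and so $\Lambda=\|E[z_\xi]\|$. In this case the relevant constant is indeed the norm of a mean, as in \cite{MSNS}, provided that the labels are removed first. It can be much smaller than the usual constants. For instance, let $z_\xi=e_1$ with probability $n^{-1/2}$, and let $z_\xi$ be a uniformly chosen coordinate vector otherwise. Then $\Lambda\le2n^{-1/2}$, while $\|E[z_\xi z_\xi^T]\|^{1/2}\ge n^{-1/4}$ and $E\|z_\xi\|^2=1$.

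\section{Concluding remarks}

We have determined, up to absolute constants and in all dimensions, the loss incurred by applying Nesterov's smoothing inside an expectation. Gaussian and quadratic prox-functions together attain the best possible order. We have also shown that smoothing parameters which follow the trajectory give an explicit mini-batch method whose iteration count depends on the Lipschitz constant of the expectation. The results are theoretical, and we have not tested the method numerically. We do not know whether a covariance satisfying \eqref{goodW} can be computed efficiently from samples for a general set $U$.

\end{document}
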